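# Detection Limits for Interference in Group Interaction Experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** When individuals are placed in groups at random, dependence among groupmates' outcomes is evidence of interference. Fu, Samii and Wang (2026) turn this observation into a diagnostic based on the intraclass correlation. We determine how far any test can go, for bounded outcomes observed once in $G$ random groups of size $M$ from a population of $n$ units. Interference is measured by the squared Wasserstein distance, per member, from a group's outcome distribution to the nearest i.i.d. law. For fixed $M\ge2$, the smallest uniformly detectable amount has exact order $\max\{G^{-1/2},G^{-4/M},n^{-2/M}\}$. The last term makes sparse sampling necessary: for fixed $M\ge8$, the rate available from an unlimited population is attained if and only if $N^2/n$ stays bounded, where $N=MG$. For $\log G\le M\le\sqrt G$, the exact order is $M^{-1/2}(\log G)^{-3/2}$ at every population size, so additional groups help only logarithmically. Randomization tests with finite-sample level attain both rates.

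**Keywords:** *Interference, Random Group Formation, Design-Based Inference, Minimax Testing, Optimal Transport*

## 1 Introduction

Experiments on deliberation (Mendelberg et al., 2014) and on business consulting (Iacovone et al., 2022) bring subjects together in groups whose members may influence one another. Fu, Samii and Wang (2026), hereafter FSW, give a design-based theory for such experiments. With randomly formed groups, the presence of interference determines both what the difference in means estimates and whether standard errors must be clustered.

FSW propose to check for interference with the intraclass correlation (ICC), much as Graham (2008) uses excess variance to identify social interactions. They describe the evidence as suggestive and study its power by simulation. Their asymptotic theory keeps group sizes fixed and assumes sparse sampling, $N^2/n\to0$, under which sampled groups can be coupled to independent ones. This leaves open how much interference the best possible diagnostic could detect, and whether either restriction matters for the answer.

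Some interference is invisible to every test. Gao et al. (2026) prove a general impossibility theorem of this kind for exposure-mapping models, with alternatives separated on the scale of potential outcomes. Exact randomization tests (Athey et al., 2018; Basse et al., 2024) guarantee level but do not remove that obstacle. We therefore separate alternatives by the least interference that their outcome distribution implies. Choi (2024) takes a related approach to bounding the prevalence of spillovers.

On this scale we obtain matching lower and upper bounds, and both of FSW's restrictions turn out to matter. Population size matters because groups in one experiment never share a member. A group whose behavior is set by one of its members therefore never repeats another group's behavior, whereas independent groups begin to share members when $N^2$ is of order $n$. This yields a lower bound of order $n^{-2/M}$, which for $M\ge8$ takes over exactly at the scale $N^2\asymp n$. Group size matters in a non-monotone way. The detection boundary is of order $G^{-1/2}$ for small groups, is of order $(\log G)^{-2}$ when $M=\lceil\log G\rceil$, and falls again for larger groups.

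The closest technical results concern independent observations in fixed dimension. Multiscale Wasserstein tests appear in Do Ba et al. (2011), Deng et al. (2017) and, for conditional independence, Neykov et al. (2023). Lee et al. (2026) treat goodness of fit in the $p$-Wasserstein distance, where the critical dimension is $4p$. Our terms $G^{-1/2}$ and $G^{-4/M}$ are the rates this literature suggests. At the critical dimension, the upper bound of Lee et al. has a logarithmic factor, and they show that one is needed when $p=1$. We add the finite-population term, the rate for growing groups, and a test that loses no logarithm despite dependent groups and an unknown marginal distribution.

Section 2 describes the setting, and Section 3 defines the estimand and the tests. Section 4 states the results and outlines the arguments. Section 5 interprets two ICCs reported by FSW, and Section 6 concludes. Complete proofs are in the Appendix.

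## 2 Inferential setting

### 2.1 Experimental design

FSW's diagnostic works within cells defined by treatment arm and group size, and we study one such cell. From a population of $n$ units, draw $N=MG\le n$ units in sequence without replacement. Cut the sequence into $G$ groups of size $M\ge2$. If the order within a group is not recorded, the analyst draws it at random.

### 2.2 Potential outcomes

We suppress the treatment argument and write $Y_i(\mathcal A)\in[0,1]$ for the outcome of unit $i$ in a group $\mathcal A\ni i$ of size $M$. A *population* is a table of these numbers. It has *no interference* if $Y_i(\mathcal A)$ never depends on $\mathcal A$.

Let $P$ be the law of one sampled group's outcome vector. It is exchangeable. Write $\nu$ for its one-dimensional marginal, $\sigma^2$ for the variance of $\nu$, and $\rho$ for the correlation between two coordinates, which is the ICC.

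### 2.3 Illustrations

Three mechanisms produce interference that the ICC can miss.

- **Exchange.** In pairs, let $Y_i(\{i,j\})=x_j$. Then $P$ is exactly what it would be if $Y_i=x_i$.
- **Polarization.** With probability $1-q$ all members report $1/2$. Otherwise they independently report $0$ or $1$ with equal probability. For $0<q<1$ the outcomes are dependent, but $\rho=0$.
- **Leadership.** Each unit carries a *script*, which is a list of $M$ outcomes. Every group follows the script of its highest-ranked member.

## 3 Estimand and tests

### 3.1 Estimand

Let $\mu_i$ be FSW's marginalized potential outcome, the average of $Y_i(\mathcal A)$ over groups containing $i$. The outcome variance due to groupmates is
$$
\Gamma=\frac1n\sum_i\binom{n-1}{M-1}^{-1}\sum_{\mathcal A\ni i}\{Y_i(\mathcal A)-\mu_i\}^2 .
$$
It vanishes exactly when there is no interference. The exchange example shows that $P$ does not determine it.

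For measures of equal mass on $[0,1]^d$, let $\mathcal T$ denote the optimal transport cost for $\|x-y\|^2/d$. Our estimand is
$$
D=D(P)=\inf_\pi\mathcal T(P,\pi^{\otimes M}),
$$
where $\pi$ ranges over laws on $[0,1]$. The following elementary fact explains the choice: in large populations, $D$ is the most interference that the data can establish.

**Proposition 1.** *Every population satisfies $\Gamma\ge D-M/(2n)$. Conversely, fix $M$ and an exchangeable law $P^*$ on $[0,1]^M$. There are random populations under which the sampled outcome vectors are i.i.d. $P^*$, independently of unit labels, and $\Gamma\to D(P^*)$ in probability as $n\to\infty$.*

A test may use outcomes, labels, memberships and independent randomization. Fixed covariates are functions of the labels, so they are covered. Other cells do not affect our lower bounds, because their potential outcomes can be held at the same values under both hypotheses.

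Fix $\alpha,\beta>0$ with $\alpha+\beta<1$. The *detection boundary* $\varepsilon^*(G,M,n)$ is the infimum of all $\varepsilon$ for which some test rejects with probability

- at most $\alpha$ in every population with no interference, and
- at least $1-\beta$ in every population with $D\ge\varepsilon$.

### 3.2 Tests

**The transposition test.** Use the first $\lfloor G/2\rfloor$ groups as a pilot sample to choose weights $w_b>0$ for a finite family of dyadic cubes $b\subset[0,1]^M$, as specified in Appendix A.3. Arrange other groups into $L=\lfloor G/(2M)\rfloor$ arrays of size $M\times M$, one group per row. Let $X_l$ and $X_l'$ be the first row and first column of array $l$. Put
$$
Z_l=\left(\frac{\mathbf 1\{X_l\in b\}-\mathbf 1\{X_l'\in b\}}{\sqrt{w_b}}\right)_b,\qquad H_{ll'}=\langle Z_l,Z_{l'}\rangle,
$$
and reject when
$$
\sum_{l\ne l'}H_{ll'}>\Big(\frac2\alpha\sum_{l\ne l'}H_{ll'}^2\Big)^{1/2}.
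$$
Without interference, transposing any collection of arrays preserves their joint law given the pilot. Transposition changes the sign of $Z_l$. Under independent random signs, the left side has mean zero and variance $2\sum_{l\ne l'}H_{ll'}^2$. Chebyshev's inequality therefore gives level $\alpha$.

**The transport test.** Let $\hat P$ be the empirical law of the $G$ outcome vectors, averaged over orderings of their coordinates, and let $\hat\nu$ be its marginal. Compare $T=\mathcal T(\hat P,\hat\nu^{\otimes M})$ with its distribution under random reallocation of the $N$ observed outcomes to groups. Reject if the permutation $p$-value is at most $\alpha$. This test also has level $\alpha$.

## 4 Theory

The two main results cover fixed and growing group sizes.

**Theorem 1 (Fixed group sizes).** *Fix $M\ge2$. There are positive constants $c,C,G_0$, depending only on $M,\alpha,\beta$, such that for all $G\ge G_0$ and $n\ge MG$,*
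$$
c\,r\le\varepsilon^*(G,M,n)\le C\,r,\qquad r=\max\{G^{-1/2},\,G^{-4/M},\,n^{-2/M}\}.
$$
*The transposition test attains the upper bound.*

**Theorem 2 (Growing group sizes).** *There are positive constants $c,C,G_0$, depending only on $\alpha,\beta$, such that for all $G\ge G_0$, $\log G\le M\le\sqrt G$ and $n\ge MG$,*
$$
c\,r\le\varepsilon^*(G,M,n)\le C\,r,\qquad r=M^{-1/2}(\log G)^{-3/2}.
$$
*The transport test attains the upper bound.*

| Group size | $n\ge G^2$ | $n\asymp N$ |
|---|---|---|
| $2\le M\le4$ | $G^{-1/2}$ | $G^{-1/2}$ |
| $5\le M\le8$ | $G^{-1/2}$ | $G^{-2/M}$ |
| fixed $M\ge9$ | $G^{-4/M}$ | $G^{-2/M}$ |
| $\log G\le M\le\sqrt G$ | $M^{-1/2}(\log G)^{-3/2}$ | $M^{-1/2}(\log G)^{-3/2}$ |

*Table 1: Order of the detection boundary.*

**Corollary 1 (Sparse sampling).** *For fixed $M\ge8$ and $G\to\infty$, the boundary is $O(G^{-4/M})$ if and only if $N^2/n=O(1)$.*

Thus the scale at which FSW's coupling stops working is also a scale at which the statistical problem changes. The corollary concerns detection of interference. It does not assert that their treatment effect results fail under denser sampling.

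### 4.1 Sketch of the argument with fixed group sizes

*Step 1: hiding interference behind a leader.* Fill $R$ scripts with i.i.d. entries. If no script is used twice, the data have exactly the law of an experiment without interference. The usual birthday argument makes repetition unlikely when $R$ is a large multiple of $G^2$. Giving every unit its own script makes repetition impossible with $R=n$. In either case $P$ has $O(R)$ support points, and for $M\ge5$ this leads to $D\gtrsim R^{-2/M}$. A parity perturbation supplies the term $G^{-1/2}$.

*Step 2: noise and bias.* At a resolution with $K$ cubes, a chi-squared statistic has noise of order $\sqrt K/G$. Sampling without replacement adds bias of order at most $K/n$. Our weights account for both.

*Step 3: removing the logarithm.* The standard multiscale transport bound sums over resolutions. In the critical cases, $M=8$ with $n\ge G^2$ and $M=4$ with $n\asymp N$, all resolutions contribute equally and a logarithm appears. We instead relay mass in short steps wherever the marginal has enough mass. Long steps are needed only across regions where its density drops. A martingale argument bounds the total weight of those regions over all resolutions.

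### 4.2 Generalization to growing group sizes

By exchangeability, a group is described by the empirical distribution of its outcomes. On a grid of $k\le M$ values, this distribution fluctuates by about $\sqrt{k/M}$ in total variation. Moving that much mass by one grid step costs $k^{-3/2}M^{-1/2}$. The fluctuations form exponentially many distinguishable patterns in $k$, so $G$ groups can cover them only while $k\lesssim\log G$. Appendices A.2 and A.4 prove both directions.

### 4.3 The ICC diagnostic

**Proposition 2.** *Every exchangeable law on $[0,1]^M$ with $\sigma^2>0$ satisfies*
$$
\frac D{\sigma^2}\ge\frac{M-1}{M^2}\Big(\sqrt{1+(M-1)\rho}-\sqrt{1-\rho}\Big)^2 .
$$
*Equality holds if $Y_j=a_0+a_1(X_j-\bar X)+a_2\bar X$ with i.i.d. $X_j$ and $a_1,a_2\ge0$. For the polarization law, $\rho=0$ but $D/\sigma^2\ge(1-q)(1-1/M)$.*

The first inequality is an instance of the covariance bound of Gelbrich (1990). The last shows that the ICC can vanish when the outcome distribution forces most of the variance to come from groupmates.

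## 5 Application

FSW report an ICC of 0.271 for care issues under unanimity rule in the deliberation experiment. At $M=4$, Proposition 2 converts this to $D/\sigma^2\ge0.045$. Their tabulated ICC for the overall management score in the consulting experiment is 0.435. The corresponding bound is about 0.05 at $M=2$ and 0.17 at $M=8$.

These figures are illustrative, since the ICCs are estimates pooled over group sizes. They show that an ICC alone certifies a much smaller share of variance than its value might suggest.

## 6 Conclusion

We have determined the order of the least interference, measured by $D$, that one round of random grouping can detect uniformly. For groups of at most four, a census achieves the same rate as sampling from an unlimited population. For larger fixed groups it does not, and from eight members onward the rates agree exactly when $N^2/n$ is bounded.

We have not determined the boundary when $M$ grows more slowly than $\log G$ or exceeds $\sqrt G$. Our constants are large, and the tests are designed to establish rates. We make no claim about their power in small samples or about efficient computation of the transport statistic.

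## Statement of AI usage

This paper was written by an AI system. No simulations were run.

## A Appendix

Throughout, $G$ is sufficiently large and $c,C$ are positive constants that may change between lines. We write $Pf=\int f\,dP$.

### A.1 Preliminaries

We use three standard facts (Villani, 2003). The cost $\mathcal T$ is subadditive over sums of measures. Its square root satisfies the triangle inequality. Finally, $\mathcal T(P,Q)$ is the maximum of $P\phi+Q\psi$ over *potentials* satisfying $|\phi|,|\psi|\le1$ and $\phi(x)+\psi(y)\le\|x-y\|^2/d$ everywhere.

Coordinatewise monotone coupling gives
$$
\mathcal T(\pi^{\otimes M},\pi'^{\otimes M})\le\mathcal T(\pi,\pi')\le\int_0^1\big|\pi[0,t]-\pi'[0,t]\big|\,dt. \tag{1}
$$
Since $\mathcal T(\nu,\pi)\le\mathcal T(P,\pi^{\otimes M})$, the triangle inequality gives
$$
D\le\mathcal T(P,\nu^{\otimes M})\le4D. \tag{2}
$$
Let $\mathcal C_j$ be the partition into dyadic cubes of side $2^{-j}$, called *level $j$*. For measures of mass $a$,
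$$
\mathcal T(P,Q)\le a4^{-J}+2\sum_{j=1}^J4^{-j}\sum_{b\in\mathcal C_j}|P(b)-Q(b)|. \tag{3}
$$
This is the usual dyadic bound (see Weed and Bach, 2019). To prove it, match as much mass as possible within cubes of level $J$, then level $J-1$, and so on. The mass unmatched after level $j$ is half the inner sum, and matching at level $j-1$ costs at most $4^{1-j}$ per unit.

**Lemma 1 (Disjoint sampling).** *Let $\mathcal B_1,\dots,\mathcal B_L$, with $L\ge2$, be uniformly random disjoint ordered $h$-tuples from $n'$ units. Put $f_l=f(\mathcal B_l)$ for a real function $f$. Then*
$$
\operatorname{Var}\mathrm E[f_2\mid\mathcal B_1]\le\Big(\frac{2h}{n'}\Big)^2\operatorname{Var}f_1,\qquad
\operatorname{Cov}(f_1,f_2)\le\Big(\frac{2h}{n'}\Big)^2\operatorname{Var}f_1,
$$
*and $\operatorname{Var}(L^{-1}\sum_lf_l)\le5\operatorname{Var}f_1/L$.*

*Proof.* Orderings are independent given the underlying sets, so for the first two claims we may average $f$ over orderings. Conditional expectation is then the normalized adjacency operator of the Kneser graph. On mean-zero functions its eigenvalues are $(-1)^i\binom hi/\binom{n'-h}i$ for $1\le i\le h$ (Lovász, 1979). The $i$th has modulus at most $(2h/n')^i$, and the first is negative. This proves both claims. The third follows because $h/n'\le1/L$. ∎

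**Proof of Proposition 1.** Couple the members $I_1,\dots,I_M$ of a random group to i.i.d. uniform units $I_j'$ with $\Pr(I_j\ne I_j')\le(j-1)/n$. Comparing the outcome vector with $(\mu_{I_j'})_j$ gives $D\le\Gamma+M/(2n)$.

For the converse, compactness provides an optimal $\pi$ and an optimal coupling $(X,Y)$ of $\pi^{\otimes M}$ and $P^*$. Symmetrize it by applying a common random permutation. Give units i.i.d. types $X_i\sim\pi$. Independently for each potential group, draw its outcomes from the conditional law of $Y$ given its members' types. Disjoint groups then have i.i.d. outcome vectors with law $P^*$.

Put $f(x)=\mathrm E[Y_1\mid X_1=x]$. Given $X_i$, two terms in the average $\mu_i$ are independent unless their groups share another member. This happens for a fraction $O(1/n)$ of pairs, so $\mathrm E\{\mu_i-f(X_i)\}^2=O(1/n)$. Similarly, the average squared outcome converges to $\mathrm EY_1^2$. Hence $\Gamma\to\mathrm E\{Y_1-f(X_1)\}^2$ in probability. This limit is at most $\mathrm E(Y_1-X_1)^2=D(P^*)$. It is at least $D(P^*)$ because the $f(X_j)$ are i.i.d. ∎

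**Proof of Proposition 2.** Couple $Y$ to i.i.d. variables $X_j$ of variance $v$, and center both vectors, which cannot increase the cost. If $M^{-1}\sum_j\mathrm EY_jX_j\le\kappa\sigma\sqrt v$, the cost is at least $\sigma^2(1-\kappa^2)$.

Cauchy–Schwarz, applied separately to group means and to deviations from them, gives
$$
\kappa=\{\sqrt{1+(M-1)\rho}+(M-1)\sqrt{1-\rho}\}/M.
$$
Expanding $1-\kappa^2$ gives the first claim. In the linear model both applications are equalities, and $(\mathrm E[Y_j\mid X_j])_j$ attains the bound.

For polarization, rescale so that $|Y_j|=S\sim\text{Bernoulli}(q)$ and $\sigma^2=q$. With $a=\mathrm E|X_1|$,
$$
\sum_j\mathrm EY_jX_j\le\mathrm E\Big[S\sum_j|X_j|\Big]\le qMa+\sqrt{q(1-q)M(v-a^2)}\le\sqrt{v\{q^2M^2+q(1-q)M\}}.
$$
So we may take $\kappa^2=q+(1-q)/M$. ∎

### A.2 Lower bounds

Put $\epsilon_0=(1-\alpha-\beta)/4$. Constants here may depend on $\epsilon_0$, and on $M$ when it is fixed. To prove $\varepsilon^*\ge\varepsilon$, it suffices to find two random populations such that:

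- the first has no interference;
- the second has $D\ge\varepsilon$ with probability at least $1-\epsilon_0$;
- the two laws of the data are within $\epsilon_0$ in total variation.

Indeed, a level-$\alpha$ test then has average power at most $\alpha+\epsilon_0$. Uniform power $1-\beta$ would give average power at least $1-\beta-\epsilon_0$, which is larger.

#### A.2.1 Parity

Fix $M$ and put $t=\epsilon_0G^{-1/2}$. In the first population, give units i.i.d. fair binary outcomes. In the second, give each potential group an independent outcome vector with law
$$
P_t(y)=2^{-M}\{1+t(-1)^{\sum_jy_j}\},\qquad y\in\{0,1\}^M.
$$
Given the realized groups, the chi-squared divergence between the data laws is $(1+t^2)^G-1\le2\epsilon_0^2$. Their total variation distance is therefore at most $\epsilon_0$.

The law $P_t$ has uniform marginals and is at total variation distance $t/2$ from uniform. By (2), $D(P_t)\ge t/(8M)$. Moreover $|D(P)-D(P_t)|\le d_{TV}(P,P_t)$. The right side has expectation at most $2^{M/2}\binom nM^{-1/2}\le2^{M/2}/G$. Hence $\varepsilon^*\ge cG^{-1/2}$. This completes the lower bound for $M\le4$, where $r=G^{-1/2}$.

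#### A.2.2 Leadership

Let $\lambda$ be uniform on $\{1/k,\dots,k/k\}$, with $k$ chosen below. In the first population, give units i.i.d. outcomes from $\lambda$.

For the second, put $R=\min\{n,\lceil G^2/\epsilon_0\rceil\}$ and draw scripts $V_1,\dots,V_R$ independently from $\lambda^{\otimes M}$. If $R=n$, unit $i$ carries script $i$. Otherwise units carry independent uniform script indices. The members of each group, in label order, receive the coordinates of the script carried by the member with the lowest label.

Disjoint groups have different leaders. Given the realized groups, their script indices are therefore distinct, surely if $R=n$ and with probability at least $1-\epsilon_0$ otherwise. Given distinct indices, all observed outcomes are i.i.d. $\lambda$. This verifies the total variation condition.

Let $p_a$ be the fraction of potential groups that use script $a$. A unit leads at most a fraction $M/n$ of groups, so $\mathrm E\sum_ap_a^2\le M/n+1/R\le2M/R$. Given the $p_a$, the variable $\nu[0,t]$ has mean $\lambda[0,t]$ and variance at most $\sum_ap_a^2/(4M)$. By (1) and (2),
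$$
\mathrm E\,\mathcal T(\nu,\lambda)\le R^{-1/2},\qquad 2\sqrt D\ge\sqrt{\mathcal T(P,\lambda^{\otimes M})}-\sqrt{\mathcal T(\nu,\lambda)}. \tag{4}
$$

Let $\mathbf n(x)\in\mathbb Z^k$ count the occurrences of each grid value in $x$. The law $P$ is supported on rearrangements of scripts. For every realization of the scripts, and $X\sim\lambda^{\otimes M}$,
$$
\mathcal T(P,\lambda^{\otimes M})\ge\frac1{2Mk^2}\,\mathrm E_X\min_a\|\mathbf n(X)-\mathbf n(V_a)\|_1. \tag{5}
$$

*Fixed $M\ge5$.* Take $k=\lceil(2\,M!\,R)^{1/M}\rceil$. At least half of all grid vectors are not rearrangements of a script. So (5) is at least $cR^{-2/M}$, while $R^{-1/2}=o(R^{-2/M})$. By (4) and Markov's inequality,
$$
\varepsilon^*\ge cR^{-2/M}\ge c\max\{n^{-2/M},G^{-4/M}\}.
$$
Together with A.2.1, this proves the lower bound in Theorem 1.

*The range $4000\log G\le M\le\sqrt G$.* Take $k=\lceil4\log G\rceil\le M/900$. The vector $\mathbf n(X)$ consists of independent Poisson$(M/k)$ variables conditioned to sum to $M$. Each Poisson atom is at most $\sqrt{k/M}$, and the conditioning event has probability at least $1/(e\sqrt M)$.

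An $\ell_1$ ball of radius $t$ about an integer point contains at most $2^k\binom{\lfloor t\rfloor+k}k\le\{2e(1+t/k)\}^k$ integer points. With $t=\sqrt{kM}/30$, its probability is at most
$$
e\sqrt M\,\{2e(\sqrt{k/M}+1/30)\}^k\le e\sqrt M\,e^{-k}.
$$
The union of $R\le CG^2$ such balls has probability tending to zero. So (5) is at least $cM^{-1/2}k^{-3/2}\ge cr$.

*The range $\log G\le M<4000\log G$.* Take $k=\lceil4e^8M\rceil$. The probability that at least half the coordinates of $X$ have values occurring in a given script is at most $2^M(M/k)^{M/2}\le G^{-4}$. By a union bound, (5) is at least $c/k^2\ge cr$.

In the last two ranges, $R^{-1/2}\le G^{-1/2}=o(r)$. Thus (4) proves the lower bound in Theorem 2. ∎

### A.3 Upper bound for fixed group sizes

Constants here depend only on $M$. Let $r$ be as in Theorem 1.

#### A.3.1 The weights

Fix a tuning constant $\Lambda\ge1$, and take $G$ large enough that $\eta=\Lambda r\le1$. Put
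$$
J=\lfloor\log_4(1/r)\rfloor,\quad K_j=2^{Mj},\quad\theta_j=2^{-\lfloor(J-j)/10\rfloor},\quad u_j=\frac{\sqrt{K_j}}G+\frac{K_j}n .
$$
Then $K_J\le\min\{G^2,n\}$ and $\sum_{j\le J}\theta_j\le20$. For $1\le j\le J$,
$$
u_{j+s}\ge2^{Ms/2}u_j,\qquad u_j\le2^{1-(J-j)},\qquad16^{-j}u_j\le32r^2. \tag{6}
$$
For the last bound, each term of $16^{-j}u_j$ is monotone in $j$, so it suffices to check $j=0$ and $j=J$.

In this subsection, $\hat\nu$ is the empirical law of the first members' outcomes in the pilot groups. For a dyadic interval $I$, set $m(I)=\eta+\hat\nu(I)/|I|$.

For $1\le j\le J$, partition each interval $I$ of level $j-1$ into *pieces*. Start with $I$ itself. Bisect a piece whenever it is longer than $\theta_j|I|$ and both halves have $m\ge m(I)/2$. Every final piece $F$ has level at most $J$, length at least $\theta_j|I|$, and $m(F)\ge m(I)/2$. Define
$$
\gamma(I)=\sum_F(|F|/|I|)^2\in[\theta_j,1].
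$$
Write $I^\uparrow$ and $b^\uparrow$ for dyadic parents. For $b=I_1\times\dots\times I_M\in\mathcal C_j$, put
$$
m_b=\prod_im(I_i),\qquad\gamma_b=\max_i\gamma(I_i^\uparrow),\qquad w_b=\frac{u_j}{K_j}\big\{(m_b/\gamma_b)^{2/3}+\theta_j\big\}.
$$
The test uses levels $1$ through $J$, and sums over $b$ have this range. The exponent $2/3$ is borrowed from Valiant and Valiant (2017).

**Lemma 2 (Summability over levels).** *For every pilot sample and $p\in\{1/3,2/3\}$,*
$$
\sum_{j=1}^JK_j^{-1}\sum_{b\in\mathcal C_j}m_b^p\gamma_b^{2/3}\le C.
$$

*Proof.* Let $I^{(j)}$ be the level-$j$ interval containing a uniform point of $[0,1]$. Expectations in this proof are over that point. The sequence $m_j=m(I^{(j)})$ is a positive martingale with mean at most 2. Hence $h_j=\mathrm Em_j^p$ is nonincreasing and at most 2. By the product structure and Jensen's inequality, the $j$th summand is at most $C\,\mathrm E[m_{j-1}^p\gamma(I^{(j-1)})^{2/3}]$.

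Let $q_s(I)$ be the fraction of subintervals $s$ levels below $I$ that have $m<m(I)/2$. A piece of relative length $2^{1-s}>\theta_j$ has a half of this kind. Therefore $\gamma(I)\le\theta_j+4\sum_{s\ge1}2^{-s}q_s(I)$. Since $q_s$ is either zero or at least $2^{-s}$,
$$
\gamma(I)^{2/3}\le\theta_j^{2/3}+4\sum_{s\ge1}2^{-s/3}q_s(I).
$$
The function $1+p(t-1)-t^p$ is nonnegative for $t\ge0$ and bounded away from zero on $[0,1/2]$. Substituting $t=m_{j-1+s}/m_{j-1}$ gives
$$
\mathrm E[m_{j-1}^pq_s(I^{(j-1)})]\le C(h_{j-1}-h_{j-1+s}).
$$
The sum over $j$ telescopes to at most $Cs$. Both $\sum_ss2^{-s/3}$ and $\sum_j\theta_j^{2/3}$ are bounded. ∎

#### A.3.2 Conditioning on the pilot

Given the pilot groups, at least $n/2$ units remain. Let $\tilde P$ be the conditional law of a first row, $\tilde\nu$ its marginal, and $\tilde Q'$ the conditional law of a first column. Put $\tilde Q=\tilde\nu^{\otimes M}$.

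A fixed number of independently drawn groups are disjoint with probability $1-O(1/n)$. Conditioning on that event gives the actual design, as in FSW's coupling. Hence
$$
d_{TV}(\tilde Q',\tilde Q)\le C/n,\qquad\tilde Q'\le2\tilde Q. \tag{7}
$$
Define $\nu^+=\tilde\nu+\eta\,\mathrm{Leb}$, $Q^+=(\nu^+)^{\otimes M}$ and $P^+=\tilde P+Q^+-\tilde Q$. The last two are nonnegative and have equal mass, at most $2^M$.

**Lemma 3.** *With probability at least $1-C/\Lambda$, both of the following hold:*

*(a) $\frac12\le\nu^+(I)/\{m(I)|I|\}\le2$ for all dyadic intervals of level at most $J$;*

*(b) $\mathcal T(P^+,Q^+)\ge D-C\Lambda r$.*

*Proof.* The conditional mean of a function $f$ of one array is also the conditional mean of its average over all $L$ arrays. By Lemma 1, it has variance at most $C\operatorname{Var}f/G$.

Thus both $\tilde\nu(I)$ and $\hat\nu(I)$ have mean $\nu(I)$ and variance at most $C\nu(I)/G$. Each differs from its mean by more than $\{\nu(I)+\eta|I|\}/3$ with probability at most $C/(G\eta|I|)$. The sum over intervals is at most $C4^J/(G\eta)\le C/\Lambda$. This proves (a).

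For (b), take optimal potentials $\phi,\psi$ for $(P,\nu^{\otimes M})$, and let $f=\phi(X_1)+\psi(X_1')$. The unconditional version of (7) gives $\mathrm Ef\ge D-C/n$. By Chebyshev's inequality,
$$
\tilde P\phi+\tilde Q'\psi\ge D-C/n-\Lambda r
$$
with probability at least $1-C/\Lambda^2$. Now use (7) and the fact that $Q^+-\tilde Q$ has mass at most $C\eta$. These give $P^+\phi+Q^+\psi\ge D-C\Lambda r$. ∎

For the rest of A.3, condition on a pilot satisfying Lemma 3, and put
$$
\delta_b=\tilde P(b)-\tilde Q(b)=P^+(b)-Q^+(b),\qquad S=\sum_b\delta_b^2/w_b .
$$

#### A.3.3 A transport inequality

**Lemma 4.** $\mathcal T(P^+,Q^+)\le Cr(1+S^{3/4})$.

*Proof.* A set in a subscript denotes the normalized restriction of a measure. Put $\xi_b=\delta_b(Q^+_b-Q^+_{b^\uparrow})$. By telescoping, $Q^++\sum_b\xi_b$ agrees with $P^+$ on every cube of level at most $J$.

Set $t_j=\theta_j/(20M2^M)$. Call $b\in\mathcal C_j$ *small* if $|\delta_b|\le t_j\theta_jQ^+(b)/16$, and *large* otherwise. Let $P^\circ=Q^++\sum_{b\text{ small}}\xi_b$.

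*Small cubes.* For a small $b=I_1\times\dots\times I_M$, put
$$
b_i=I_1\times\dots\times I_{i-1}\times I_i^\uparrow\times\dots\times I_M^\uparrow,
$$
so that $b_1=b^\uparrow$ and $b_{M+1}=b$. Then $\xi_b=\sum_{i=1}^M\delta_b(Q^+_{b_{i+1}}-Q^+_{b_i})$. Allocate the background measure $t_jQ^+|_{b_i}$ to the $i$th term. Each point is used at most $M2^M$ times per level, so the allocations sum to at most $Q^+$.

A term and its background are products with identical factors outside coordinate $i$. We keep those other coordinates fixed. In coordinate $i$, write $I=I_i^\uparrow$. The background is $a\nu^+_I$ with $a=t_jQ^+(b_i)$, and the perturbation is $\zeta=\delta_b(\nu^+_{I_i}-\nu^+_I)$. Smallness gives
$$
|\zeta|\le|\delta_b|\frac{\nu^+(I)}{\nu^+(I_i)}\,\nu_I^+\le\frac{a\theta_j}{16}\,\nu_I^+ .
$$
So both $a\nu_I^+$ and $a\nu_I^++\zeta$ dominate $a\nu_I^+/2$. By Lemma 3(a), each piece $F$ of $I$ has $\nu^+_I(F)\ge\theta_j/8$. Both measures therefore give every piece mass at least $a\theta_j/16$.

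Their cumulative masses differ by at most $q=\zeta_+(I)\le\min\{|\delta_b|,a\theta_j/16\}$. Consequently, monotone transport moves at most $q$ across any point and never jumps over an entire piece. Each displacement segment meets at most two pieces, so its squared length is at most $2\sum_F|F|\cdot|\text{segment}\cap F|$. Integrating, the cost is at most
$$
2q\sum_F|F|^2\le8\cdot4^{-j}\gamma_b|\delta_b|.
$$
It follows that $P^\circ\ge0$. Subadditivity, Cauchy–Schwarz, (6) and Lemma 2 give
$$
\mathcal T(P^\circ,Q^+)\le C\sum_j4^{-j}\sum_{b\in\mathcal C_j}\gamma_b|\delta_b|\le C\sqrt S\Big(\sum_j16^{-j}\sum_{b\in\mathcal C_j}\gamma_b^2w_b\Big)^{1/2}\le Cr\sqrt S.
$$

*Large cubes.* Let $y_j$ be the sum of $|\delta_b|$ over large cubes of level $j$. The measure $\xi_b$ has total variation mass at most $2|\delta_b|$, and it assigns zero to every cube of coarser level than $b$. By (3),
$$
\mathcal T(P^+,P^\circ)\le Cr+C\sum_j4^{-j}y_j.
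$$
A large cube satisfies $m_b/K_j\le CQ^+(b)\le C|\delta_b|/\theta_j^2$. Hölder's inequality gives $K_j^{-1}\sum_{\text{large}}m_b^{2/3}\le C(y_j/\theta_j^2)^{2/3}$. Since $\gamma_b\ge\theta_j$,
$$
y_j^2\le S\sum_{b\in\mathcal C_j\text{ large}}w_b\le CSu_j\big(\theta_j^{-2}y_j^{2/3}+\theta_j\big).
$$
Solving for $y_j$ and using (6),
$$
4^{-j}y_j\le Cr\big(S^{3/4}u_j^{1/4}\theta_j^{-3/2}+S^{1/2}\theta_j^{1/2}\big).
$$
Here $u_j^{1/4}\theta_j^{-3/2}\le C2^{-(J-j)/10}$, so both terms are summable over $j$. The triangle inequality for $\sqrt{\mathcal T}$ completes the proof. ∎

#### A.3.4 Power

We use a two-moment argument, in the manner of Kim et al. (2022). Put $U=\sum_{l\ne l'}H_{ll'}/\{L(L-1)\}$.

**Lemma 5.** *Given the pilot,*
$$
\mathrm EU\ge S-C(1+\sqrt S),\qquad\mathrm EH_{12}^2\le CG^2(1+S),\qquad\operatorname{Var}U\le C(1+S)^{3/2}.
$$

*Proof.* Lemma 3(a) gives, for $b\in\mathcal C_j$,
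$$
\tilde Q(b)/w_b\le Cm_b^{1/3}\gamma_b^{2/3}/u_j. \tag{8}
$$
Also $1/w_b\le\min\{n,G\sqrt{K_j}\}/\theta_j$. Using Lemma 2, $u_j\ge K_j/n$ and $K_J\le\min\{G^2,n\}$,
$$
\sum_b\frac{\tilde Q(b)}{w_b}\le Cn,\qquad\sum_b\frac1{w_b}\le Cn^2,\qquad\sup_x\sum_{b\ni x}\frac1{w_b}\le CG^2. \tag{9}
$$
By (7), $\tilde P(b)+\tilde Q'(b)\le3\tilde Q(b)+|\delta_b|$. Hence $\|Z_1\|^2\le CG^2$ always, and $\mathrm E\|Z_1\|^2\le Cn(1+\sqrt S)$.

*Mean.* Put $\bar z=\mathrm EZ_1$. By (7), $\{\tilde Q(b)-\tilde Q'(b)\}^2\le C\tilde Q(b)/n$. So (9) gives $\big|\|\bar z\|-\sqrt S\big|\le C$.

Let $\mathcal B_1$ be the tuple of units in the first array, and put $v=\mathrm E[Z_2\mid\mathcal B_1]-\bar z$. Lemma 1, applied to each coordinate, gives $\mathrm E\|v\|^2\le Cn^{-2}\mathrm E\|Z_1\|^2$. Therefore
$$
\mathrm EU=\|\bar z\|^2+\mathrm E\langle Z_1,v\rangle\ge S-C(1+\sqrt S).
$$

*Second moment.* Let $Z^*$ be an independent copy of $Z_1$, and put $A=\mathrm E\langle Z_1,Z^*\rangle^2$. The inner product is a signed sum of four terms of the form $\sum_{b\ni x,y}1/w_b$. Intersecting dyadic cubes are nested, so
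$$
A\le C\sum_b\sum_{b'\subseteq b}\frac{\delta_{b'}^2+\tilde Q(b')^2}{w_bw_{b'}}.
$$
By (9), the terms with $\delta_{b'}^2$ contribute at most $CG^2S$.

If $b'$ lies $s$ levels below $b\in\mathcal C_j$, then $m_{b'}\le2^{Ms}m_b$. By (6) and (8), $\tilde Q(b')/w_{b'}\le C2^{-Ms/6}m_b^{1/3}/u_j$. The remaining terms thus contribute at most
$$
C\sum_j\sum_{b\in\mathcal C_j}\frac{\tilde Q(b)}{w_b}\frac{m_b^{1/3}}{u_j}\le C\sum_j\sum_{b\in\mathcal C_j}\frac{m_b^{2/3}\gamma_b^{2/3}}{u_j^2}\le CG^2,
$$
by $u_j^2\ge K_j/G^2$ and Lemma 2. Two independent arrays are disjoint with probability at least $1/2$. Hence $\mathrm EH_{12}^2\le2A\le CG^2(1+S)$.

*Variance.* Apply Lemma 1 to pairs of arrays, and then to single arrays conditionally on $\mathcal B_1$. This gives
$$
\operatorname{Cov}(H_{12},H_{34})\le Cn^{-2}\mathrm EH_{12}^2,
$$
$$
\operatorname{Cov}(H_{12},H_{13})\le\mathrm E\langle Z_1,\bar z+v\rangle^2+Cn^{-2}\mathrm EH_{12}^2 .
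$$
The Frobenius norm of $\mathrm EZ_1Z_1^\top$ is $\sqrt A$, so
$$
\mathrm E\langle Z_1,\bar z+v\rangle^2\le2\|\bar z\|^2\sqrt A+CG^2\,\mathrm E\|v\|^2\le CG(1+S)^{3/2}.
$$
In the expansion of $\operatorname{Var}U$, pairs sharing two, one and zero indices have total weights $O(L^{-2})$, $O(L^{-1})$ and at most 1. Since $L\asymp G\le n$, the claim follows. ∎

**Proof of the upper bound in Theorem 1.** On the scale of $U$, the rejection threshold has second moment at most $C(1+S)/\alpha$, by Lemma 5. Compare both $U$ and the threshold with $S/2$. For $S\ge C$, the conditional probability of not rejecting is at most
$$
C\{S^{-1/2}+(\alpha S)^{-1}\}.
$$
Choose $S_0$ so that this is at most $\beta/2$ whenever $S\ge S_0$. Choose $\Lambda$ so that Lemma 3 fails with probability at most $\beta/2$. Lemmas 3 and 4 give $D\le Cr(\Lambda+S^{3/4})$. Thus $D\ge Cr(\Lambda+S_0^{3/4})$ implies power at least $1-\beta$. ∎

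### A.4 Upper bound for growing group sizes

Constants here are absolute, and $r$ is as in Theorem 2. The next lemma bounds an empirical transport cost by quantization, following the general strategy of Boissard and Le Gouic (2014).

**Lemma 6.** *If there is no interference, $n=N$ and $\log G\le M\le\sqrt G$, then $\mathrm ET\le Cr$.*

*Proof.* Here $\hat\nu=\nu$. Put $Q=\nu^{\otimes M}$. Conditioning $M$ independent units to be distinct gives $P\le2Q$ and $d_{TV}(P,Q)\le M^2/n\le G^{-1/2}$.

Let $\nu_x$ be the empirical law of the coordinates of $x\in[0,1]^M$. Any coupling $(X,X')$ of two exchangeable laws yields one of cost $\mathrm E\,\mathcal T(\nu_X,\nu_{X'})$: sort both vectors and apply a common random permutation. Put $e_j(x)=\sum_I|\nu_x(I)-\nu(I)|$, where the sum is over intervals of level $j$. By Cauchy–Schwarz, $Qe_j\le\sqrt{2^j/M}$.

Let $k=2^J$ be the largest power of two not exceeding $(\log G)/72$, and put $a_j=4^{j-J}(Mk)^{-1/2}$. Define the *code* $z(x)$ by
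$$
z_I(x)=\big\lfloor\{\nu_x(I)-\nu(I)\}/a_j\big\rfloor,\qquad I\text{ of level }j,\quad1\le j\le J.
$$
If $z(x)=z(y)$, then (3) in dimension one, with infinitely many levels, gives
$$
\mathcal T(\nu_x,\nu_y)\le4M^{-1/2}k^{-3/2}+2\sum_{j>J}4^{-j}\{e_j(x)+e_j(y)\}.
$$
Couple $\hat P$ and $Q$ so that their codes agree with maximal probability. Costs are at most one, and $\mathrm E\hat P=P\le2Q$. By Lemma 1, the frequency of code $z$ has variance at most $10Q(z)/G$. Therefore
$$
\mathrm ET\le CM^{-1/2}k^{-3/2}+CG^{-1/2}\sum_z\sqrt{Q(z)}. \tag{10}
$$

To bound the sum, put $s_j=2^{5(J-j)/2}$ and $\omega(z)=\sum_{j\le J}\sum_I|z_I|/s_j$. Summing over all integer vectors,
$$
\sum_ze^{-\omega(z)}\le\prod_{j\le J}(3s_j)^{2^j}\le e^{6k}.
$$
Since $s_ja_j=(M2^j)^{-1/2}$,
$$
\omega(z(x))\le2k+\sum_{j\le J}\sqrt{M2^j}\,e_j(x).
$$
The last sum has $Q$-mean at most $2k$. Changing one coordinate of $x$ changes it by at most $7\sqrt{k/M}$.

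A function $f$ of independent variables with bounded differences $d_i$ satisfies $\mathrm Ee^{f-\mathrm Ef}\le\exp(\sum_id_i^2/8)$ (McDiarmid, 1989). Hence $Qe^\omega\le e^{11k}$. By Cauchy–Schwarz, $\sum_z\sqrt{Q(z)}\le e^{9k}\le G^{1/8}$. Both terms in (10) are now $O(r)$, because $r\ge G^{-1/4}(\log G)^{-3/2}$. ∎

**Proof of the upper bound in Theorem 2.** Given any data, the permutation distribution is the distribution of $T$ in a population with no interference and $n=N$. By Lemma 6 and Markov's inequality, the test rejects whenever $T\ge Cr/\alpha$.

In an arbitrary population, put $Q=\nu^{\otimes M}$ and take optimal potentials $\phi,\psi$ for $(P,Q)$. Then
$$
\mathcal T(\hat P,Q)\ge D-|\hat P\phi-P\phi|.
$$
By Lemma 1 and (1), both $|\hat P\phi-P\phi|$ and $\mathcal T(\hat\nu^{\otimes M},Q)$ have expectation at most $CG^{-1/2}$. The triangle inequality gives
$$
T\ge\tfrac12\mathcal T(\hat P,Q)-\mathcal T(\hat\nu^{\otimes M},Q).
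$$
So $T\ge D/2-CG^{-1/2}/\beta$ with probability at least $1-\beta$. Since $G^{-1/2}\le r$, the test has the required power whenever $D\ge C(\alpha^{-1}+\beta^{-1})r$. ∎
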